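# Asymptotic equivalence without look-ahead for a positive diffusion drift, a Poisson intensity and white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with small noise level ε and unknown positive drift, run until it reaches level one, is known to be asymptotically equivalent to a Poisson process and to a signal in white noise. We prove that the three models are asymptotically equivalent as *filtered* experiments, for drifts bounded away from zero and Hölder of order β ∈ (1/2, 1]. A single Markov kernel turns the data up to level u into the data of another model up to the same level, for all u ≥ b at once. This is possible if and only if b/ε² → ∞. Thus all sequential decision problems with bounded loss and no decision due before b have the same asymptotic risks. For b ≥ ε^{2/(2β+1)} our error bound matches, up to logarithms, the Poisson–Gaussian distance with unrestricted look-ahead. The equivalence extends to regular one-parameter regression models, and to Markov chains with smooth transition densities bounded above and below. As an application, the diffusion observed on a fixed time interval is shown to be asymptotically equivalent to an explicitly stopped white noise.

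*Key words and phrases.* Filtered experiments, deficiency distance, sequential decisions, diffusion process, Poisson intensity, Skorokhod embedding.

## 1. Introduction

Let a growth process be described by

$$dY_t=f(Y_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0,\tag{1.1}$$

where $\varepsilon$ is small and $f>0$ is unknown. Write $T_u$ for the time at which $Y$ first reaches $u$. Genon-Catalot, Larédo and Nussbaum (2002), cited below as GLN, proved for Lipschitz $f$ that the path up to $T_1$ is asymptotically equivalent to

$$dZ_u=f^{1/2}(u)\,du+\frac\varepsilon2\,dW_u,\qquad 0\le u\le1,\tag{1.2}$$

and to a Poisson process on $[0,1]$ with intensity $\varepsilon^{-2}f$.

In each of these models the data arrive in the order of the argument of $f$, and many decisions have to be taken along the way. One may want to track $f$ at the current level, to raise an alarm when it passes a threshold, or to stop near its maximum. Le Cam equivalence does not transfer such procedures, because the randomization may use the entire sample. The constructions of Nussbaum (1996), Grama and Nussbaum (1998, 2002), Brown et al. (2004) and Ray and Schmidt-Hieber (2018) do look ahead. They rest on dyadic couplings of Hungarian type, which begin with the total over a long block.

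A related question is left open in Remark 3 of GLN: what happens if (1.1) is observed on a fixed time interval? The level at which observation ends then depends on $f$. For that model, Milstein and Nussbaum (1998) and Mariucci (2016) obtained equivalence with the Euler scheme.

The appropriate comparison of sequential experiments was developed by Greenshtein (1996) and Norberg (2002). Local parametric limits for sequential decisions are studied by Hirano and Porter (2023). We know of no earlier nonparametric equivalence theorem that respects the filtration along the argument of the unknown function.

We prove such a theorem for Hölder exponents $\beta\in(1/2,1]$ (Theorem 1). After an initial stretch of levels, which must be long compared with $\varepsilon^2$, each of the three experiments simulates the others with no delay and no additional observations. Theorem 2 gives the corresponding result for regular regression models and for a class of uniformly ergodic Markov chains. Theorem 3 answers the question about a fixed time interval.

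The idea is as follows. Cut $[0,1]$ into $n\approx\varepsilon^{-2}$ cells and put $w\approx n^{2\beta/(2\beta+1)}$. A Skorokhod embedding turns each cell into a piece of Brownian motion with drift. The piece has a random duration, so information arrives irregularly, whereas white noise delivers it at a constant rate. A buffer evens out the flow, but what it releases concerns an earlier value of $f$.

We therefore use $J$ buffers. The $j$-th carries a fraction $2^{-j}$ of the information with a delay of about $4^j$ cells. Their outputs are added, so the errors due to delay are averaged before they are squared. The missing fraction $2^{-J}$ is made up from a preliminary estimator. Apart from logarithms, the two costs are

$$n\Big(\sum_{j\le J}2^{-j}(4^j/n)^\beta\Big)^2\qquad\text{and}\qquad n\,4^{-J}w^{-1}.$$

For $4^J\approx w$ both are of order $n/w^2$, which tends to zero when $\beta>1/2$.

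Several ingredients have predecessors. The decoupling at hitting times is that of GLN. Grama and Neumann (2006) embedded scores in Brownian motion to obtain local equivalence for autoregression with $\beta>5/2$. Rearrangements and time changes of Brownian observations appear in Delattre and Hoffmann (2002), Dalalyan and Reiß (2006) and Genon-Catalot and Larédo (2014). That a small fraction of the information can be made up with an estimator is familiar from Mammen (1986) and Low and Zhou (2007). The buffer estimates use the standard busy-period argument of queueing theory. The new elements are the cascade of buffers and an ordering of the delays under which Girsanov's theorem applies to the sum of their outputs.

Section 2 states the results. Section 3 introduces the Brownian pieces, and Sections 4 and 5 construct the two kernels. Theorems 1 and 2 are deduced in Section 6, and Theorem 3 in Section 7.

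## 2. Notations and main results

### 2.1. Definition of the experiments

Fix $\beta\in(1/2,1]$ and $0<m<K$. Let $\mathcal F$ be the set of functions $f:\mathbb R\to[m,\infty)$ with

$$f(0)\le K,\qquad |f(x)-f(y)|\le K|x-y|^\beta .$$

For $\beta=1$ this is the class of GLN. By Girsanov's theorem, (1.1) has a unique weak solution. We consider three experiments indexed by $\mathcal F$, each with a filtration indexed by $u\in[0,1]$.

- In $\mathcal E_0^\varepsilon$, the data at level $u$ are $(Y_t,\ t\le T_u)$.
- In $\mathcal E_1^\varepsilon$, they are the restriction of (1.2) to $[0,u]$.
- In $\mathcal E_2^\varepsilon$, they are the restriction of the Poisson process to $[0,u]$.

Let $\Theta$ be a compact interval. A family $(P_\vartheta)_{\vartheta\in\Theta}$ of equivalent laws with densities $p_\vartheta$ is called *regular* if there are scores $\ell_\vartheta$ and positive constants $c,C$ such that, for $\vartheta,\vartheta+h\in\Theta$,

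$$\big\|p_{\vartheta+h}^{1/2}-p_\vartheta^{1/2}-\tfrac h2\ell_\vartheta p_\vartheta^{1/2}\big\|_2\le Ch^2,\qquad E_\vartheta e^{c|\ell_\vartheta|}\le C.\tag{2.1}$$

Then $E_\vartheta\ell_\vartheta=0$. Using (2.1) at both $\vartheta$ and $\vartheta+h$ shows that $\vartheta\mapsto\ell_\vartheta p_\vartheta^{1/2}$ is Lipschitz in $L_2$. In particular, the Fisher information $I(\vartheta)=E_\vartheta\ell_\vartheta^2$ is Lipschitz.

Let $g:[0,1]\to\Theta$ vary subject to $|g(u)-g(v)|\le K|u-v|^\beta$, and put $g_k=g((k-1)/N)$. We write $\mathcal G^N$ for either of the following experiments. The data at level $u$ are $(\xi_k,\ k\le uN)$.

**(I)** The $\xi_k\sim P_{g_k}$ are independent. The family is regular and identifiable, and $I>0$.

**(M)** The $\xi_k$ form a Markov chain with known starting point and transition densities $p_{g_k}(x,y)$ with respect to a probability measure. The function $p_\vartheta(x,y)$ is bounded away from $0$ and $\infty$, and has two continuous, uniformly bounded derivatives in $\vartheta$. The stationary law of two consecutive states determines $\vartheta$. The stationary Fisher information $I(\vartheta)$ of one transition is positive.

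With $\Gamma'=I^{1/2}$, let $\mathcal W^N$ be the filtered experiment given by $dZ_u=\Gamma(g(u))\,du+N^{-1/2}dW_u$ on $[0,1]$.

### 2.2. Statement of results

The distance $\Delta_b$, defined in Section 2.3, is the deficiency distance computed with kernels that do not look ahead from level $b$ on. The level $b\in[0,1]$ may depend on $\varepsilon$ or $N$.

**Theorem 1.** *Let $i,j\in\{0,1,2\}$ be distinct.*

*(i) As $\varepsilon\to0$, we have $\Delta_b(\mathcal E_i^\varepsilon,\mathcal E_j^\varepsilon)\to0$ if and only if $b/\varepsilon^2\to\infty$.*

*(ii) There is a constant $C$ such that, for small $\varepsilon$ and $b\ge\varepsilon^{2/(2\beta+1)}$,*

$$\Delta_b(\mathcal E_i^\varepsilon,\mathcal E_j^\varepsilon)\le C|\log\varepsilon|^{C}\,\varepsilon^{(2\beta-1)/(2\beta+1)} .$$

**Corollary 1.** *Let $b/\varepsilon^2\to\infty$. Consider sequential decision problems with no decision due before level $b$, and with a loss in $[0,1]$ that may depend on $\varepsilon$, on $f$ and on the whole path of decisions. Every procedure in one of the three experiments has a counterpart in each of the others whose risk differs by $o(1)$, uniformly in $f$, the procedure and the loss.*

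**Remark 1.** Theorem 3 of Ray and Schmidt-Hieber (2018) gives the lower bound $c\min(1,n^{(1-2\beta)/(4\beta+2)})$ for the ordinary deficiencies between the Poisson and Gaussian models, over a Hölder ball of densities near the uniform one. Such a ball, multiplied by a constant in $(m,K)$, lies in $\mathcal F$. Hence, for every $b$ and every $\beta\in(0,1]$,

$$\Delta_b(\mathcal E_1^\varepsilon,\mathcal E_2^\varepsilon)\ge c\min\big(1,\varepsilon^{(2\beta-1)/(2\beta+1)}\big).$$

For this pair, the bound in (ii) is thus optimal up to logarithms, even among kernels that see all the data. The condition $\beta>1/2$ is also necessary for this pair; see also Brown and Zhang (1998). We claim no lower bound on the rate for the other pairs.

**Theorem 2.** *In cases (I) and (M), $\Delta_b(\mathcal G^N,\mathcal W^N)\to0$ whenever $bN\to\infty$. If $b\ge N^{-1/(2\beta+1)}$, then for large $N$*

$$\Delta_b(\mathcal G^N,\mathcal W^N)\le C(\log N)^CN^{-(2\beta-1)/(4\beta+2)}.$$

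For the last result, fix $t_0>0$ and let (1.2) run over $u\ge0$. Put $\bar Z_k=(Z_{k\varepsilon}-Z_{(k-1)\varepsilon})/\varepsilon$, and define the stopping level

$$\sigma=\varepsilon\min\Big\{l:\ \sum_{k\le l}\frac{\varepsilon}{\max(m/2,\bar Z_k^2)}\ge t_0\Big\}.$$

**Theorem 3.** *The experiments given by $(Y_t,\ t\le t_0)$ and by $(Z_u,\ u\le\sigma)$, with $f\in\mathcal F$, are asymptotically equivalent in Le Cam's sense as $\varepsilon\to0$.*

### 2.3. The deficiency distance of filtered experiments

All sample spaces are Polish. Let $\mathcal E=(P_f)$ and $\mathcal E'=(P'_f)$ have filtrations $(\mathcal A_u)$ and $(\mathcal A'_u)$.

**Definition 1.** A Markov kernel $M$ from $\mathcal E$ to $\mathcal E'$ is *$b$-causal* if $M(\cdot,A)$ is $\mathcal A_u$-measurable for all $u\in[b,1]$ and $A\in\mathcal A'_u$. Put

$$\delta_b(\mathcal E,\mathcal E')=\inf_{M\ b\text{-causal}}\ \sup_f\|MP_f-P'_f\|_{TV},\qquad \Delta_b(\mathcal E,\mathcal E')=\max\{\delta_b(\mathcal E,\mathcal E'),\delta_b(\mathcal E',\mathcal E)\}.$$

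Thus $\Delta_1$ is Le Cam's distance, and $\Delta_b\ge\Delta_1$. A composition of $b$-causal kernels is $b$-causal, so $\Delta_b$ satisfies the triangle inequality. A sequential procedure with no decision due before $b$ is, by definition, a $b$-causal kernel into a filtered space of decision paths. Corollary 1 therefore follows from Theorem 1 by composition.

We use Theorem V.4.21 of Jacod and Shiryaev (1987). Let $P,P'$ be laws on a filtered space that agree at time zero, and let $\mathsf h$ be their Hellinger process of order $1/2$, evaluated at a stopping time. For the laws up to that time and all $x>0$,

$$\|P-P'\|_{TV}\le4(E_P\mathsf h)^{1/2},\qquad \|P-P'\|_{TV}\le C\big(x^{1/2}+P(\mathsf h>x)\big).\tag{2.2}$$

In discrete time, $\mathsf h$ is half the sum of the squared Hellinger distances $H^2$ between the conditional laws. For processes with unit diffusion coefficient, it is one eighth of the integrated squared difference of the drifts.

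## 3. An accompanying Brownian experiment

In Sections 3–5, time is measured in cells. The parameter is a function $\theta$ with values in a compact interval $\Theta$ and

$$|\theta(t)-\theta(s)|\le C(|t-s|/n)^\beta,\qquad s,t\ge0.\tag{3.1}$$

We compare the white noise

$$dZ(t)=\theta(t)\,dt+dW(t),\qquad 0\le t\le n,\tag{3.2}$$

with observations $X_1,\dots,X_n$ that satisfy the following conditions. Here $\theta_i$ is the value of $\theta$ at a prescribed point of $[(i-2)^+,i]$, and $A$ ranges over the intervals of $\{1,\dots,n\}$.

**(A1)** There is a fixed set $\Sigma$ of indices with the following property. Given the past, the law of $X_i$ is the member with parameter $\theta_i$ of a regular family that depends only on $i$ and on $(X_l:\ l<i,\ l\in\Sigma)$. The constants in (2.1) are uniform. The Fisher information $I_i$ of this family is at most $1/4$ for $i\in\Sigma$.

**(A2)** With probability at least $1-1/n$, for all $A$,
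$$\Big|\sum_{i\in A}I_i(\theta_i)-|A|\Big|\le C|A|^{1/2}\log n.$$

**(A3)** There are estimators $\hat\theta_A\in\Theta$, based on $(X_i)_{i\in A}$, such that with probability at least $1-1/n$, for all $A$,
$$|\hat\theta_A-\theta_{\max A}|\le C\big(|A|^{-1/2}+(|A|/n)^\beta\big)\log n.$$

For the diffusion and the Poisson process we will have $\Sigma=\emptyset$ and $I_i=1$. Put

$$w=\lceil n^{2\beta/(2\beta+1)}\rceil,\qquad n_0=\lceil w^{1/2}\rceil,\qquad r_n=n^{-(2\beta-1)/(4\beta+2)}.$$

Then $(w/n)^\beta\asymp w^{-1/2}$, $n/w^2\le r_n^2$ and $1/n_0\le r_n^2$. The letter $L$ denotes a quantity $C(\log n)^C$ that may change from line to line. We may assume that $n$ is large.

**Proposition 1.** *Assume (A1)–(A3) and let $a_0\in\Theta$. There are kernels from (3.2) to $(X_i)$ and from $(X_i)$ to (3.2) whose total variation errors are at most $Lr_n$, for every $\theta$ with*

$$|\theta(0)-a_0|\le w^{-1/4}\log n.\tag{3.3}$$

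*The first generates $X_1,\dots,X_i$ from $Z$ on $[0,(i-2)^+]$. The second generates $Z$ on $[0,t]$ from $(X_i,\ i\le t-2)$.*

The proof takes up Sections 3–5.

### 3.1. One observation

Consider a regular family and a point $a\in\Theta$. The embedding of Dubins (1968) gives a stopping time $\tau^*$ of a Brownian motion $B$ such that $B_{\tau^*}$ has the law of $\ell_a$ under $P_a$, and $E\tau^*=I(a)$. Given $B$, draw $X$ from $P_a(\cdot\mid\ell_a=B_{\tau^*})$. Put

$$\kappa=(\log n)^4,\qquad \tau=\tau^*\wedge\kappa,\qquad \Pi=(B_s)_{s\le\tau}.$$

We call $\Pi$ the *piece*. Let $Q_0$ be the law of $(\Pi,X)$, and define

$$dQ_h=\frac{p_{a+h}}{p_a}(X)\,dQ_0,\qquad dQ'_h=\exp(hB_\tau-h^2\tau/2)\,dQ_0 .$$

Under $Q_h$, we have $X\sim P_{a+h}$, and the law of $\Pi$ given $X$ does not depend on $h$. Under $Q'_h$, the piece is a stopped Brownian motion with drift $h$, and the law of $X$ given $\Pi$ does not depend on $h$. These objects can be chosen measurably in $a$ and in any conditioning variables.

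**Lemma 1.** *If $h^2\kappa\le1$, then*

$$H^2(Q_h,Q'_h)\le C(\kappa^2h^4+n^{-4}),\qquad |E_{Q_h}\tau-I(a+h)|\le C(\kappa|h|+n^{-4}).$$

**Proof.** Doob's inequality, (2.1) and the Brownian small ball estimate give

$$P(\tau^*>t)\le P\Big(\sup_{s\le\tau^*}|B_s|>t^{1/3}\Big)+P\Big(\sup_{s\le t}|B_s|\le t^{1/3}\Big)\le Ce^{-ct^{1/3}}.$$

Hence $E(\ell_a(X)-B_\tau)^2=E(\tau^*-\tau)\le n^{-4}$.

In $L_2(Q_0)$, the square root of $dQ_h/dQ_0$ is $1+h\ell_a(X)/2+O(h^2)$. The square root of $dQ'_h/dQ_0$ is $1+hB_\tau/2+O(\kappa h^2)$, by Taylor's formula and $|B_\tau|\le\sup_{s\le\kappa}|B_s|$. This proves the first bound. The second follows from $\tau\le\kappa$, from $\|Q_h-Q_0\|_{TV}\le C|h|$ and from the Lipschitz property of $I$. □

### 3.2. The whole sequence

Define preliminary estimates $a_i$ as follows. For $i\le n_0$, let $a_i=a_0$. For $i>n_0$, put

$$l_i=\max(\lfloor i/4\rfloor,\ i-w),$$

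and let $a_i=\hat\theta_A$, where $A$ consists of the last $\min(l_i,w)$ indices up to $l_i$. The gap between $l_i$ and $i$ is needed in Section 5.

At step $i$, apply Section 3.1 to the family of (A1), with $a=a_i$ and $h=\theta_i-a_i$. Let $P$ be the law of the *history* $(\Pi_i,X_i)_{i\le n}$ when $Q_h$ is used at each step, and $P'$ its law when $Q'_h$ is used. Under $P$ the $X_i$ have their true law, and the pieces can be generated from them successively without knowledge of $\theta$.

Write $\tau_i$ for the duration of $\Pi_i$, and $\tau(A)=\sum_{i\in A}\tau_i$. Put

$$\delta_i=\frac{(\log n)^2}{\max(n_0,\min(i,w))^{1/2}},\qquad \varphi(A)=(\log n)^7\big(|A|^{1/2}+|A|w^{-1/2}\big).$$

Let $G$ be the set of histories such that, for all $i$ and $A$,

$$|a_i-\theta_i|\le\delta_i,\qquad \big|\tau(A)-|A|\big|\le\varphi(A),\qquad \tau(A\cap\Sigma)\le|A|/4+\varphi(A).\tag{3.4}$$

**Lemma 2.** *We have $\|P-P'\|_{TV}\le Lr_n$ and $P'(G^c)\le Lr_n$.*

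**Proof.** Under $P$, the first part of (3.4) follows from (A3), (3.1) and (3.3). When it holds, Lemma 1 gives $E(\tau_i\mid\text{past})=I_i(\theta_i)+O(\kappa\delta_i)$. Moreover,

$$\sum_{i\in A}\delta_i\le(\log n)^2\big(2|A|^{1/2}+|A|w^{-1/2}\big).$$

The martingale differences $\tau_i-E(\tau_i\mid\text{past})$ are bounded by $\kappa$. By Azuma's inequality, their sums over all $A$ and $A\cap\Sigma$ are at most $\kappa|A|^{1/2}\log n$ in absolute value, outside an event of probability $1/n$. With (A1) and (A2), this gives $P(G^c)\le3/n$.

On $G$, Lemma 1 bounds the Hellinger process of $P$ and $P'$ by

$$C\kappa^2\sum_i\delta_i^4+Cn^{-3}\le L(n_0^{-1}+nw^{-2})\le Lr_n^2.$$

Both claims now follow from (2.2). □

### 3.3. Rates and delays of the buffers

Put $\Lambda=256(\log n)^{14}$ and

$$\eta_j=2^{-j},\qquad D_j=\Lambda4^j,\qquad c_j=\eta_jD_j/64.$$

Let $J$ be the largest integer with $D_J\le w/4$. Then $2(\Lambda/w)^{1/2}\le\eta_J\le4(\Lambda/w)^{1/2}$, and $c_j\ge2^j\kappa$. The inequality between arithmetic and geometric means yields

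$$\varphi(A)\le\eta_j|A|/8+c_j,\qquad 1\le j\le J.\tag{3.5}$$

Since $\beta>1/2$, the following sum is dominated by its last term:

$$\sum_{j\le J}\eta_j(D_j/n)^\beta\le C\eta_J(w/n)^\beta\le L/w.\tag{3.6}$$

In both constructions, the error in the drift during step $i$ will be at most $Le_i$, where

$$e_i=w^{-1}+\delta_i\min(i,w)^{-1/2},\qquad \sum_{i\le n}e_i^2\le L(n_0^{-1}+nw^{-2})\le Lr_n^2.\tag{3.7}$$

## 4. From white noise to the observations

By Lemma 2, it is enough to generate a history whose law is close to $P'$.

First split $Z$. For this purpose only, set $\eta_{J+1}=\eta_J$, so that $\sum_{j\le J+1}\eta_j=1$. With auxiliary independent Brownian motions $B_j$, put

$$Z_j=\eta_jZ+\eta_j^{1/2}B_j-\eta_j\sum_{k\le J+1}\eta_k^{1/2}B_k,\qquad j\le J.$$

A covariance computation shows that the $Z_j$ are independent, with drift $\eta_j\theta(t)$ and variance $\eta_j$ per unit time. Extend each of them to negative times by an independent Brownian motion with the same variance and no drift.

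Piece $i$ will draw a share $\pi_j(i)$ of its variance from $Z_j$. The shares are set by feedback. Let $\rho_0\equiv1$, $x_0\equiv0$ and $x_j(0)=0$. For $1\le j\le J$, define

$$\rho_j(i)=\begin{cases}5\eta_j/4,&x_j(i-1)>0,\\ 3\eta_j/4,&x_j(i-1)\le0,\end{cases}\qquad x_j(i)=x_j(i-1)+(1-\rho_j(i))\tau_i-(1-\eta_j).$$

Put $\pi_j(i)=\rho_{j-1}(i)-\rho_j(i)$. Then $0<\pi_j(i)\le2\eta_j$ and $\sum_j\pi_j(i)+\rho_J(i)=1$. The amount drawn from $Z_j$ in the first $i$ steps is

$$U_j(i)=\sum_{l\le i}\pi_j(l)\tau_l=\eta_ji+x_j(i)-x_{j-1}(i).$$

**Lemma 3.** *On $G$, we have $|U_j(i)-\eta_ji|\le\eta_jD_j/16$ for all $i\le n$ and $j\le J$.*

**Proof.** One step changes $x_j$ by at most $\kappa$. Over an interval $A$ on which $\rho_j=5\eta_j/4$, it increases by at most $-\eta_j|A|/4+\varphi(A)\le c_j$, by (3.5). Likewise, it decreases by at most $c_j$ over an interval on which $\rho_j=3\eta_j/4$. Going back to the last switch of $\rho_j$, we obtain $|x_j|\le\kappa+c_j\le2c_j$. Hence $|U_j(i)-\eta_ji|\le3c_j$. □

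At time $s$ of piece $i$, we read $Z_j$ at the point

$$t_j(s)=\frac{U_j(i-1)+\pi_j(i)s}{\eta_j}-D_j.$$

With a new Brownian motion $W^{(i)}$, form the process

$$\sum_j\big[Z_j(t_j(s))-Z_j(t_j(0))\big]+\rho_J(i)^{1/2}W^{(i)}_s-a_i\int_0^s\sum_j\pi_j(i)\mathbf 1_{\{t_j(v)>0\}}\,dv.$$

Stop it by the rule of Section 3.1 to obtain $\Pi_i$, and draw $X_i$ from its conditional law given $\Pi_i$. For the moment, suppose that $Z$ is available on the whole half-line.

By induction and the strong Markov property, the unread parts of the noises of the $Z_j$ are independent Brownian motions, independent of the history so far. Given that history, the displayed process is therefore a standard Brownian motion plus a deterministic drift. The drift required by $P'$ is $\theta_i-a_i$, and it exceeds the actual drift by

$$\sum_{j:\,t_j(s)>0}\pi_j(i)\big(\theta_i-\theta(t_j(s))\big)+\Big(\rho_J(i)+\sum_{j:\,t_j(s)\le0}\pi_j(i)\Big)(\theta_i-a_i).\tag{4.1}$$

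On $G$, Lemma 3 gives

$$i-2D_j\le t_j(s)\le i-D_j/2,\qquad 0\le s\le\kappa.\tag{4.2}$$

By (3.1) and (3.6), the first sum in (4.1) is at most $L/w$ in absolute value. Next, $t_j(s)\le0$ implies $D_j\ge i/2$, and so $\eta_j\le(2\Lambda/i)^{1/2}$. The coefficient of $\theta_i-a_i$ is thus at most $L\min(i,w)^{-1/2}$. Hence (4.1) is bounded by $Le_i$.

On $G$, the Hellinger process of $P'$ and the simulated law is consequently at most $L\kappa\sum_ie_i^2\le Lr_n^2$. By (2.2) and Lemma 2, the two laws are within $Lr_n$.

Finally, abort the construction before step $i$ if $t_j(\kappa)>i-2$ for some $j$, and output fixed values from then on. By (4.2) this does not happen on $G$, so it adds at most $Lr_n$ to the error. We have obtained the first kernel of Proposition 1.

## 5. From the observations to white noise

Generate the pieces from the $X_i$. By Lemma 2, we may carry out the analysis under $P'$.

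### 5.1. Filling and playing the buffers

Let $s_1=0$, and $s_j=D_j$ for $j\ge2$. Buffer $j$ has the *quota* $q_j(t)=\eta_j(t-s_j)^+$. Let $V_j(i)$ be the total duration of those among the first $i$ pieces that are sent to buffer $j$. Piece $i$ is routed as follows.

- If $i\in\Sigma$, it goes to buffer 1.
- If $i\notin\Sigma$, it goes to the smallest $j\le J$ with $V_j(i-1)<q_j(i-1)$. If there is no such $j$, it is discarded.

**Lemma 4.** *On $G$, we have $|V_j(i)-q_j(i)|\le\eta_jD_j/16$ for all $i\le n$ and $j\le J$.*

**Proof.** For $j\ge2$, the routing rule gives $V_j-q_j\le\kappa$. For $j=1$, the same holds at time $0$ and just after the arrival of a piece with index outside $\Sigma$. Over a subsequent interval $A$ without such arrivals, buffer 1 receives $\tau(A\cap\Sigma)\le|A|/2+c_1$, while its quota grows by $|A|/2$. Thus $V_1-q_1\le\kappa+c_1$.

For the lower bound, fix $i$ and $j$. Let $i_0\le i$ be the last index at which $V_k\ge q_k$ for all $k\le j$, and suppose that $i_0<i$. Every piece with index in $A=\{i_0+2,\dots,i\}$ goes to one of the first $j$ buffers. Their quotas together grow at rate at most $1-\eta_j$. Hence, by (3.4) and (3.5),

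$$\sum_{k\le j}(V_k(i)-q_k(i))\ge\tau(A)-(1-\eta_j)(|A|+1)\ge-c_j-1.$$

Subtracting the upper bounds for $k<j$ gives $V_j(i)-q_j(i)\ge-c_j-1-c_1-j\kappa\ge-4c_j$. □

Add the linear function $a_is$ to piece $i$, so that its drift becomes $\theta_i$. Let $S_j$ be the continuous path obtained by concatenating the pieces sent to buffer $j$. At time $t$ we *play* position $q_j(t-D_j)$ of this path. Call buffer $j$ active at $t$ if $t>s_j+D_j$, and put $\rho(t)=1-\sum_{j\text{ active}}\eta_j$. With a new Brownian motion $W_0$, the output is

$$\tilde Z(t)=\sum_{j\le J}S_j\big(q_j(t-D_j)\big)+\int_0^t\rho(s)a_{\lceil s\rceil}\,ds+\int_0^t\rho(s)^{1/2}dW_0(s).\tag{5.1}$$

A position $v>0$ in buffer $j$ is played at time $s_j+D_j+v/\eta_j$. If piece $i$ is in buffer $j$, then $i-1\ge s_j$. Lemma 4 therefore shows that, on $G$, no buffer runs out before time $n$, and

$$\text{piece } i\text{, if sent to buffer } j\text{, is played within }[\,i+D_j/2,\ i+2D_j\,].\tag{5.2}$$

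We freeze the output if at some time $t$ it would need more than the pieces with index at most $t-2$. This gives the kernel the required causality and has no effect on $G$.

The active buffers at time $t$ are $1,\dots,j$ for some $j\ge0$, and $\rho(t)=2^{-j}$. If $j<J$, then $t\le2D_{j+1}$. Consequently

$$\rho(t)\le L\min(\lceil t\rceil,w)^{-1/2}.\tag{5.3}$$

### 5.2. The law of the output

We realize $P'$ as follows. Take independent standard Brownian motions $W_1,\dots,W_J$. A piece sent to buffer $j$ reads its noise from $W_j$, starting at position $V_j(i-1)$. A discarded piece uses a spare Brownian motion of its own. Each $X_i$ is drawn from its conditional law given $\Pi_i$ by means of a spare uniform variable. Since the routing of a piece is decided before the piece is read, the strong Markov property shows that the history has law $P'$.

Let $\mathcal H_t$ be generated by all the spare variables, by $W_0$ up to $t$, and by each $W_j$ up to $q_j(t-D_j)$. These time changes are deterministic, so

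$$\tilde W(t)=\sum_jW_j\big(q_j(t-D_j)\big)+\int_0^t\rho(s)^{1/2}dW_0(s)$$

is a standard $(\mathcal H_t)$-Brownian motion. Let $i_j(t)$ be the index of the piece that buffer $j$ plays at time $t$. On $G$, we have $d\tilde Z=\gamma\,dt+d\tilde W$, where

$$\gamma(t)=\sum_{j\text{ active}}\eta_j\theta_{i_j(t)}+\rho(t)a_{\lceil t\rceil}.$$

The pieces are not played in the order in which they were produced, so $\gamma$ might anticipate $\tilde W$. The next lemma excludes this. In it, $\theta$ is fixed and may be used in the computation.

**Lemma 5.** *On $G$, the quantities $a_{\lceil t\rceil}$ and $i_j(t)$, for active $j$, are computed by a recursion that reads only the variables generating $\mathcal H_t$.*

**Proof.** A piece with index $l$ can enter a buffer $j\ge2$ only if $l>D_j$. By (5.2), all buffered pieces with index at most $l$ have therefore been played by time

$$\min(3l+2D_1,\ l+2D_J).$$

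From that time on, the full history up to $l$ can be reconstructed, since discarded pieces use only spare variables. For $l=l_i$ and $i>n_0$, this time is at most $i-1$, because $n_0\ge8D_1+4$ and $2D_J\le w/2$. Hence $a_i$ is available at time $i-1$.

Now fix an active $j$ and let $i=i_j(t)$. By (5.2), $t\ge i+D_j/2$, so $a_1,\dots,a_i$ are available. We go through the indices $l=1,2,\dots$, keeping track only of buffers $1,\dots,j$.

The values $V_1(l-1),\dots,V_j(l-1)$ decide whether piece $l$ enters one of these buffers, and which one. If it does not, we skip it. If it does, we read it. By (A1), its stopping rule and the rule for drawing $X_l$ depend only on $a_l$ and on the earlier observations with index in $\Sigma$. The pieces of those observations went to buffer 1, so they have already been reconstructed.

It remains to check that this recursion reads only noise that has been played. Pieces with index less than $i$ in a buffer $k<j$ have been played by time

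$$i+2D_{j-1}=i+D_j/2\le t.$$

Pieces with index less than $i$ in buffer $j$ precede the current position. Finally, the path of piece $i$ up to the current position shows that it has not ended earlier. The recursion stops there and returns $i$. □

Define $\gamma'$ on the whole sample space by running these recursions without access to any variable outside $\mathcal H_t$, with two conventions.

- If the recursion for $i_j(t)$ fails, or returns an index farther than $2D_j$ from $t$, use $\theta(t)$ in place of $\theta_{i_j(t)}$.
- If the recursion for $a_{\lceil t\rceil}$ fails, or returns a value farther than $\delta_{\lceil t\rceil}$ from $\theta_{\lceil t\rceil}$, use $\theta(t)$ in its place.

Then $\gamma'$ is progressively measurable, and $\gamma'=\gamma$ on $G$. By (3.1), (3.6) and (5.3), we have everywhere

$$|\gamma'(t)-\theta(t)|\le Le_{\lceil t\rceil}.$$

By Girsanov's theorem, the Kullback divergence of the law of $\tilde W+\int\gamma'\,dt$ from the law (3.2) is at most $L\sum_ie_i^2\le Lr_n^2$. This process equals $\tilde Z$ on $G$. Pinsker's inequality and Lemma 2 complete the proof of Proposition 1. □

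## 6. Regression, Markov chain, diffusion and Poisson experiments

**Proof of Theorem 2.** Extend $g$ beyond $1$ by a constant.

*Step 1: the conditions in case (I).* Put $\nu=N$, $\theta(t)=\Gamma(g(t/\nu))$ and $X_i=\xi_i$. Since $\Gamma'$ is positive and Lipschitz, the family remains regular in the new parameter, and its information is one. So (A1) and (A2) hold with $\Sigma=\emptyset$.

The curve $\vartheta\mapsto P_\vartheta$ is injective and continuously differentiable in total variation, with nonzero derivative. For any such curve there is a bounded vector-valued function $\psi$ with

$$|E_\vartheta\psi-E_{\vartheta'}\psi|\ge c|\vartheta-\vartheta'|.\tag{6.1}$$

Indeed, by compactness, the signs of finitely many derivatives separate all nearby pairs at this rate, and finitely many indicators separate the remaining pairs. Estimate the parameter by minimizing the distance between $E_\vartheta\psi$ and the average of $\psi(X_i)$ over $A$. Hoeffding's inequality gives (A3).

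*Step 2: the conditions in case (M).* Cut the chain into blocks of $2d$ transitions, where $d$ is a constant. Freeze $g$ on each block at its initial value. By (2.2), this changes the law by $O(N^{1/2-\beta})$. Put $\nu=N/d$ and $\theta(t)=d^{1/2}\Gamma(g(t/\nu))$.

Let $X_{2l-1}$ be the final state of block $l$, and $X_{2l}$ the vector of its interior states. Let $\Sigma$ be the set of odd indices. The dependence required in (A1) follows from the Markov property. The conditional densities are bounded above and below and have two bounded derivatives in $\vartheta$, so they form uniformly regular families.

Let $\mathsf P$ be the transition operator. The derivative of $\mathsf P^k$ in $\vartheta$ is $\sum_{l\le k}\mathsf P^{l-1}\dot{\mathsf P}\mathsf P^{k-l}$. Since $\dot{\mathsf P}1=0$, Doeblin's condition bounds the density of the $l$-th term by $C(1-c)^{k-l}$. The $k$-step density is also bounded below, uniformly in $k$. So the information on $\vartheta$ in $X_{2l-1}$ is bounded uniformly in $d$, and the information on $\theta$ is at most $C/d$. We choose $d$ to make this at most $1/4$, which gives (A1).

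The law of the initial state of block $l$ is within $C((1-c)^l+n^{-\beta})$ of the stationary law for that block. Consider uniformly bounded functions of the blocks and their initial states. By Doeblin's condition and Azuma's inequality, their sum over $k$ consecutive blocks differs from the sum of their stationary means by at most $C(k\log n)^{1/2}$, outside an event of probability $n^{-4}$. Here we used $kn^{-\beta}\le k^{1/2}$.

By the chain rule for Fisher information, $I_{2l-1}+I_{2l}$ has stationary mean $2$. This gives (A2). The stationary law of two consecutive states is an injective $C^1$ curve in total variation, and its derivative is nonzero because $I>0$. So (6.1) applies to it, and (A3) follows as in Step 1.

In both cases, $\mathcal W^N$ is a rescaling of (3.2) on $[0,\nu]$. The arguments above apply, with the same constants, to any segment with even endpoints and length $n\le\nu+2$, conditionally on the preceding observations.

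*Step 3: the initial value.* Consider such a segment, starting at $t$. In either experiment, $cw$ cells adjacent to $t$ yield an estimator with $E|\hat\theta-\theta(t)|\le Lw^{-1/2}$. Let $a_0$ be the projection onto the parameter interval of

$$\hat\theta+w^{-1/4}\zeta,$$

where $\zeta$ is a new standard normal variable. As in the Gaussian mechanism of differential privacy, the noise makes $a_0$ almost independent of the data. Precisely, replacing $\hat\theta$ by $\theta(t)$ changes the joint law of the data and $a_0$ by at most

$$w^{1/4}E|\hat\theta-\theta(t)|\le Lw^{-1/4}\le Lr_n.$$

After this replacement, $a_0$ is independent of the data and satisfies (3.3) with probability at least $1-1/n$. Proposition 1 thus applies to the segment with total error $Lr_n$.

*Step 4: conclusion.* If $b\ge N^{-1/(2\beta+1)}$, use a single segment covering $[0,\nu]$, and compute $a_0$ from its first $cw$ cells. These are available at level $b$. This gives the stated rate.

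If only $bN\to\infty$, let $N_0$ be the largest even integer not exceeding $b\nu$. Use the segments $(0,N_0]$ and $(2^{k-1}N_0,2^kN_0]$, $k\ge1$, that start before $\nu$. For the first, compute $a_0$ from its own initial cells. For each of the others, use the cells just before its start. Make the replacement of Step 3 for all segments, and then apply Proposition 1 to each segment conditionally on the past. The errors add up to at most

$$C\sum_{k\ge0}\big(\log(2^kN_0)\big)^Cr_{2^kN_0},$$

which tends to zero.

In both cases the kernels are $b$-causal. The lag of two cells in Proposition 1 covers the block of the chain that is in progress. The output is stopped at $\nu$, so no input beyond $\nu$ is used. □

**Proof of Theorem 1.** We follow the decoupling of GLN, with cells of width $\varepsilon^2$. Let $\bar Y$ have drift $f_i=f((i-1)\varepsilon^2)$ between its hitting times of $(i-1)\varepsilon^2$ and $i\varepsilon^2$. Shift this part of the path to the origin, and rescale time and space by $\varepsilon^{-2}$. The resulting paths $X_i$ are independent Brownian motions with drifts $f_i$, each stopped at the time $T$ when it reaches $1$.

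We have $ET=1/f_i$, and Lemma 4 of GLN gives

$$E\int_0^TX_i(s)^2ds=\frac1{3f_i}-\frac1{2f_i^2}+\frac1{2f_i^3}.$$

Since $|x|^{2\beta}\le1+x^2$, each cell contributes at most $C\varepsilon^{4\beta}$ to the expected Hellinger process of $\bar Y$ and $Y$. By (2.2), their laws up to $T_1$ are within $C\varepsilon^{2\beta-1}$.

Freezing the Poisson intensity on the same cells has the same cost. Indeed, the squared Hellinger distance of two Poisson processes is at most the squared $L_2$ distance between the square roots of their intensities. Both comparisons use the identity kernel, which is causal.

The cell observations have densities $\exp(f-f^2T/2)$ for the diffusion and $f^ke^{1-f}$ for the Poisson process, where $k$ is the number of points. For $f\in[m,2K]$, both are regular exponential families with information $1/f$. We are thus in case (I), with $\Gamma(f)=2f^{1/2}$ and $\nu=\varepsilon^{-2}$, and the white noise is (1.2) multiplied by two.

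The proof of Theorem 2 does not need $\nu$ to be an integer. Beyond level $b$, its kernels use only completed cells of the input, and they generate each cell of the output from white noise observed before that cell begins. They are therefore $b$-causal for the filtrations of Section 2.1. With the triangle inequality, this proves (ii) and the sufficiency in (i).

For the necessity, suppose that $b\le C\varepsilon^2$ along a subsequence. Then $\Delta_b$ is at least the Le Cam distance between the experiments restricted to level $C\varepsilon^2$ and to two constant functions $f$. After rescaling, these binary experiments do not depend on $\varepsilon$. Their log-likelihood ratios are nonconstant affine functions of an inverse Gaussian, a normal and a Poisson variable, respectively. These laws are different, so the mutual distances are positive. □

## 7. Observation on a fixed time interval

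**Proof of Theorem 3.** Define $y_f$ by $\int_0^{y_f}du/f(u)=t_0$. There is a constant $R$ such that $mt_0\le y_f\le R-1$ for all $f\in\mathcal F$. Theorem 1 holds with $[0,R]$ in place of $[0,1]$, by the same proof. We use it with $b=\varepsilon$, and put

$$n=\lceil R\varepsilon^{-2}\rceil,\qquad \alpha=\varepsilon|\log\varepsilon|,\qquad u_f=y_f+\alpha.$$

All statements below are uniform in $f$.

We first locate the ends of the two observations. The times that $\bar Y$ spends on the cells are independent, with means $\varepsilon^2/f_i$ and variances $\varepsilon^4/f_i^3$. Kolmogorov's inequality gives

$$\sup_{u\le R}\Big|T_u(\bar Y)-\int_0^u\frac{dv}{f(v)}\Big|=O_P(\varepsilon).$$

Next, the function $z\mapsto1/\max(m/2,z^2)$ is Lipschitz, and it has a uniformly quadratic Taylor remainder at points $z\ge m^{1/2}$. The $k$-th summand in the definition of $\sigma$ therefore has mean $\int_{(k-1)\varepsilon}^{k\varepsilon}du/f(u)+O(\varepsilon^2)$ and variance $O(\varepsilon^3)$. Its partial sums obey the same estimate as $T_u(\bar Y)$. Thus, with probability tending to one,

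$$T_{y_f-\alpha}(\bar Y)\le t_0\le T_{u_f}(\bar Y)\le t_0+C\alpha,\qquad |\sigma-y_f|\le\alpha.\tag{7.1}$$

In particular, we may replace $Y$ by $\bar Y$ on $[0,t_0]$ at a cost $o(1)$.

In either experiment, let $\hat f\ge m$ be an estimate of $f$ from the last $w$ cells completed before observation ends. The bound (A3) holds for all intervals simultaneously, and so does its analogue for averages of white noise. Since $\alpha=o(w\varepsilon^2)$, we obtain, with probability tending to one,

$$\sup_{|u-y_f|\le2\alpha}|\hat f-f(u)|\le Lw^{-1/2}.\tag{7.2}$$

Suppose that we observe $\bar Y$ on $[0,t_0]$. Continue the path up to level $R$ with constant drift $\hat f$ and new noise. By (7.1) and (7.2), the Hellinger process between this law and that of $\bar Y$, evaluated at $T_{u_f}$, is with probability tending to one at most

$$L\varepsilon^{-2}\alpha w^{-1}\le L\varepsilon^{(2\beta-1)/(2\beta+1)}.$$

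By (2.2), the two laws up to $T_{u_f}$ are within $o(1)$. Apply the kernel of Theorem 1 to the continued path. Because this kernel is causal, its output on $[0,u_f]$ is within $o(1)$ of the white noise on $[0,u_f]$, although the level $u_f$ is unknown. Stop the output at $\sigma$. Since $\sigma\le u_f$ with probability tending to one, this gives one of the two required kernels.

Conversely, suppose that we observe $Z$ on $[0,\sigma]$. Continue it up to $R$ with drift $\hat f^{1/2}$ and new noise. The same bound shows that its law on $[0,u_f]$ is within $o(1)$ of the true one. The causal kernel in the opposite direction produces a path whose law up to $T_{u_f}$ is within $o(1)$ of that of $Y$. By (7.1), this part of the path covers $[0,t_0]$ with probability tending to one. Restricting it to $[0,t_0]$ completes the proof. □

## References

1. Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.
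2. Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.
3. Dalalyan, A. and Reiß, M. (2006). Asymptotic statistical equivalence for scalar ergodic diffusions. *Probab. Theory Relat. Fields* **134** 248–282.
4. Delattre, S. and Hoffmann, M. (2002). Asymptotic equivalence for a null recurrent diffusion. *Bernoulli* **8** 139–174.
5. Dubins, L. E. (1968). On a theorem of Skorohod. *Ann. Math. Statist.* **39** 2094–2097.
6. Genon-Catalot, V. and Larédo, C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. *Ann. Statist.* **42** 1145–1165.
7. Genon-Catalot, V., Larédo, C. and Nussbaum, M. (2002). Asymptotic equivalence of estimating a Poisson intensity and a positive diffusion drift. *Ann. Statist.* **30** 731–753. Numbering cited from SFB 373 Discussion Paper 2000,75.
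8. Grama, I. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* **34** 1701–1732.
9. Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Relat. Fields* **111** 167–214.
10. Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11** 1–36.
11. Greenshtein, E. (1996). Comparison of sequential experiments. *Ann. Statist.* **24** 436–448.
12. Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
13. Jacod, J. and Shiryaev, A. N. (1987). *Limit Theorems for Stochastic Processes.* Springer, Berlin.
14. Low, M. G. and Zhou, H. H. (2007). A complement to Le Cam's theorem. *Ann. Statist.* **35** 1146–1165.
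15. Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* **14** 665–678.
16. Mariucci, E. (2016). Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case. *Stat. Inference Stoch. Process.* **19** 71–91.
17. Milstein, G. and Nussbaum, M. (1998). Diffusion approximation for nonparametric autoregression. *Probab. Theory Relat. Fields* **112** 535–543.
18. Norberg, E. (2002). Comparison of statistical experiments with filtered probability spaces. *Statist. Decisions* **20** 1–27.
19. Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.
20. Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170. Numbering cited from arXiv:1608.01824.
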